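# THE CLIPPED-CESÀRO FRONTIER: A SHORT PROOF FROM TWO WORDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patel and Soltanalian determined the worst-case $\ell_1$ error of approximating a weighted simplex with $D$ steps drawn from a library of $M$ operations: $\Delta_a(D,M)=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_{M+1}\}$. Their proof compresses the omitted modes, relaxes a rounding problem to a matroid polytope, and constructs a fractional solution from the amplitudes. We replace these steps by one elementary construction. Round the target down at depth $2D$, write the result as a sorted word, and deal its letters alternately into two words of length at most $D$. The mean error of the two words already meets the sharp bound. This gives the full theorem, including the optimal library and the saturation threshold $2D-1$. The two words do not depend on the amplitudes, and no single word can replace them in that role.

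## 1 INTRODUCTION

An exact resource law is easier to understand when its proof shows where the constants come from. The main theorem of Patel & Soltanalian (2026, Theorem 4) expresses the minimax error at depth $D$ and library size $M$ through the ordered operation amplitudes:

$$\Delta_a(D,M)=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_{M+1}\}.$$

The lower bound comes from an explicit target. The work lies in the upper bound, because rounding every coordinate to its nearest grid value may need more than $D$ steps. The original proof treats the choice of which coordinates to round up as a weighted optimization problem.

**The question.** *Can the sharp bound be reached without analyzing that optimization problem?*

It can. A word of length $2D$ splits into two words of length $D$. If the split is even in every letter, the two words miss each library coordinate by at most half a grid step on average.

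**Contributions.** The formula is due to Patel and Soltanalian. This note adds the following.

**C1. A short proof at full strength.** One rounding lemma, in which no amplitude appears, gives the sharp upper bound in a single displayed line. The argument covers every library and every pair $(D,M)$ at once.

**C2. Two words for all spectra.** The same pair of words serves every spectrum. A three-mode example shows that one word cannot.

Section A contains the complete proof and invokes no outside theorem. Section B gives the example. The other results of the source paper, on neural realization and execution, are not treated here.

## 2 THE DEPTH–LIBRARY PROBLEM

Fix an integer $D\ge1$ and a spectrum $a_1\ge a_2\ge\cdots\ge0$. Mode $i$ is the vector $v_i=a_ie_i\in\ell_1$. A *target* is a point $\sum_i\lambda_iv_i$ whose coefficients lie in

$$\Lambda=\Big\{\lambda:\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.$$

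A *library* is a set $I$ of positive integers. A word of at most $D$ letters from $I$, containing $n_i$ copies of $i$, produces the point $D^{-1}\sum_in_iv_i$. Write $\mathcal N_{D,I}$ for the set of count vectors $n$ of such words.

**Definition 1** (Library radius and frontier)**.**

$$r(I)=\sup_{\lambda\in\Lambda}\ \inf_{n\in\mathcal N_{D,I}}\ \sum_i a_i\Big|\lambda_i-\frac{n_i}{D}\Big|,\qquad \Delta_a(D,M)=\inf_{|I|\le M}r(I). \tag{1}$$

*For $M=\infty$, the infimum runs over all libraries.*

The sum in (1) is the $\ell_1$ distance from the target to the point produced. The targets contain $\mathrm{conv}\{0,v_1,v_2,\dots\}$ and lie in its closure, so taking the supremum over the closed convex hull gives the same radius.

## 3 AN EXACT LAW FROM TWO WORDS

Put $S_j=a_1+\dots+a_j$.

**Theorem 2** (Clipped-Cesàro frontier; Patel & Soltanalian, 2026)**.** *For all integers $D,M\ge1$,*

$$\Delta_a(D,M)=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_{M+1}\} \tag{2}$$

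$$=a_{M+1}+\frac1{2D}\sum_{i=1}^{\min\{M,2D\}}(a_i-a_{M+1})
=\begin{cases}[S_M+(2D-M)a_{M+1}]/(2D),&M<2D,\\ S_{2D}/(2D),&M\ge2D.\end{cases} \tag{3}$$

*The library $\{1,\dots,M\}$ attains this value. Moreover, $\Delta_a(D,M)=\Delta_a(D,\infty)=S_{2D}/(2D)$ whenever $M\ge2D-1$. If the spectrum is strictly decreasing, no smaller $M$ reaches $\Delta_a(D,\infty)$.*

The upper bound rests on the following statement.

**Lemma 3** (Two-word rounding)**.** *For every library $I$ and every $\lambda\in\Lambda$, there are $n,n'\in\mathcal N_{D,I}$ whose mean coordinate errors*

$$\varepsilon_i=\frac12\Big(\Big|\lambda_i-\frac{n_i}{D}\Big|+\Big|\lambda_i-\frac{n'_i}{D}\Big|\Big)$$

*satisfy*

$$\boxed{\ \varepsilon_i\le\lambda_i\ \text{ for all } i,\qquad \varepsilon_i\le\frac1{2D}\ \text{ for } i\in I.\ } \tag{4}$$

The lemma explains the shape of (2). For $I=\{1,\dots,M\}$, there is at most one unit of error in total, and each library mode carries at most $1/(2D)$ of it. The most expensive placement fills the modes in order and leaves any remainder on mode $M+1$. Its cost is exactly (2).

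## 4 THE ROLE OF THE SECOND WORD

The pair in Lemma 3 is built from $\lambda$, $D$ and $I$ alone. The spectrum only decides which of the two words is better. That final choice cannot be removed.

**Proposition 4** (One word is not enough)**.** *Let $D=2$ and $I=\{1,2,3\}$. There is a $\lambda\in\Lambda$ such that every $n\in\mathcal N_{2,I}$ has error greater than $\Delta_a(2,3)$ for some spectrum $a$.*

Thus no deterministic rule that sees only the target coefficients and the order of the modes attains (2) for all spectra. This includes largest-remainder rounding. The proposition is not used in the proof of Theorem 2.

## 5 RELATED WORK AND CONCLUSION

**Positioning.** The only earlier proof of Theorem 2 that we know is in Appendix C of Patel & Soltanalian (2026). It first compresses the omitted modes into one variable and sorts the library amplitudes as $b_i$, with $c$ the largest omitted amplitude. Flooring the target leaves a budget of $R$ upward roundings. The cost of these is extended affinely to the uniform-matroid polytope, whose integrality permits a fractional test point. The point chosen is $p_i=(b_i-h)_+/(2b_i)$ with $h=\max\{c,b_{2R}\}$. The two possible values of $h$ are then evaluated, and the bound is maximized over $R$.

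Lemma 3 removes the tail compression, the residual budget, the polytope, the fractional point, the two cases and the maximization over $R$. We keep three ideas from that proof: the half-grid target for the lower bound, the indexing of libraries by their first omission, and the splitting of a weighted sum at a threshold amplitude.

Separating a sorted word into its odd and even positions is a known device. It is the sorting operation of Sturmfels (1996), which Lam & Postnikov (2007) use for alcoved polytopes. Related ideas are the alternating rounding of half-integers (see Doerr et al., 2006) and systematic sampling (Madow, 1949). What we add is that applying the device to $\lfloor2D\lambda\rfloor$ gives both bounds in (4), and that these bounds determine the frontier.

For unweighted distances, Reznik (2010) computes covering radii of the fixed-denominator grid in the probability simplex, and Böcherer & Geiger (2013) analyze largest-remainder rounding, including for infinite supports. Tinarrage (2026) proves a sharp Euclidean approximate Carathéodory theorem. Those results do not involve a weighted $\ell_1$ error with a library budget.

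**Conclusion.** The frontier follows from two coordinatewise bounds on the mean error of a pair of words. The number $2D$ in the formula is their combined step budget.

## AI USE STATEMENT

An AI system produced the proof and the text. The arguments are written out in full for checking by hand and have not been machine-verified.

## A PROOF OF THE EXACT FRONTIER

### A.1 DEALING A SORTED WORD

*Proof of Lemma 3.* Let $m_i=\lfloor2D\lambda_i\rfloor$ for $i\in I$, and $m_i=0$ otherwise. Write down $m_1$ copies of $1$, then $m_2$ copies of $2$, and so on. This word has at most $2D$ letters. Let $n$ count the letters in odd positions and $n'$ those in even positions. Then $n,n'\in\mathcal N_{D,I}$ and $n_i+n_i'=m_i$. Since the copies of $i$ are consecutive, $|n_i-n_i'|\le1$.

The identity $|u|+|w|=\max\{|u+w|,|u-w|\}$ gives

$$2D\varepsilon_i=|D\lambda_i-n_i|+|D\lambda_i-n_i'|=\max\{\,2D\lambda_i-m_i,\ |n_i-n_i'|\,\}.$$

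Both entries of the maximum are at most $2D\lambda_i$, because $|n_i-n_i'|\le m_i\le2D\lambda_i$. For $i\in I$, both are also at most $1$. □

### A.2 THE RADIUS OF EVERY LIBRARY

*Proof of Theorem 2.* Define

$$F_k=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_k\}.$$

This is nonincreasing in $k$ and equals $S_{2D}/(2D)$ for $k\ge2D$. Given a library $I$, let $k$ be the least positive integer that is missing from $I$ or equal to $2D$. We show that

$$r(I)=a_k+\frac1{2D}\sum_{i<k}(a_i-a_k)=F_k, \tag{5}$$

where the second equality holds because $k\le2D$.

*Upper bound.* Given $\lambda$, take the two words of Lemma 3. The error of the better one is at most their mean error, which is

$$\sum_ia_i\varepsilon_i\ \le\ a_k\sum_i\varepsilon_i+\sum_{i<k}(a_i-a_k)\varepsilon_i\ \le\ a_k+\frac1{2D}\sum_{i<k}(a_i-a_k).$$

The first inequality uses $a_i\le a_k$ for $i\ge k$. The second uses (4), since $\sum_i\lambda_i\le1$ and every $i<k$ lies in $I$.

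*Lower bound.* Put $\lambda_i=1/(2D)$ for $i<k$, and put the remaining mass $1-(k-1)/(2D)$ on mode $k$. Every $i\in I$ has $\lambda_i\le1/(2D)$, because $k\in I$ forces $k=2D$. Hence $|\lambda_i-n_i/D|\ge\lambda_i$ for all $i$ and all $n\in\mathcal N_{D,I}$. Every word therefore has error at least $\sum_ia_i\lambda_i=F_k$. This proves (5).

*Choice of library.* If $|I|\le M$, then $k\le M+1$, so $r(I)\ge F_{M+1}$. For $I=\{1,\dots,M\}$ we have $k=\min\{M+1,2D\}$, so $r(I)=F_{M+1}$. This is (2). The forms in (3) follow because $\max\{a_i,a_{M+1}\}$ equals $a_i$ for $i\le M$ and $a_{M+1}$ for $i>M$.

*Saturation.* By (5), $\Delta_a(D,\infty)=F_{2D}$. Comparing term by term, $F_{M+1}=F_{2D}$ exactly when $a_{M+1}\le a_{2D}$. This holds for $M\ge2D-1$, and for a strictly decreasing spectrum it holds only then. □

### A.3 EDGE CASES

The proof never divides by an amplitude and does not use $a_i\to0$. Ties, finite spectra padded with zeros, and the empty library therefore need no separate treatment.

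## B A TARGET THAT NEEDS BOTH WORDS

*Proof of Proposition 4.* Take $2\lambda=(0.55,\,0.6,\,0.7,\,0,\dots)$, so that $\sum_i\lambda_i=0.925$. For $j=1,2,3$, consider the spectrum of $j$ ones followed by zeros. By (2), its frontier is $\Delta_a(2,3)=j/4$. A count vector meeting all three bounds would satisfy

$$\sum_{i\le j}|2\lambda_i-n_i|\le\frac j2,\qquad j=1,2,3.$$

The first inequality forces $n_1=1$. The second then reads $|0.6-n_2|\le0.55$ and forces $n_2=1$. The third reads $|0.7-n_3|\le0.65$ and forces $n_3=1$. This takes three steps, but $D=2$. □

For this target, Lemma 3 deals the word $123$ into the words $13$ and $2$. The word $13$ meets the bound for $j=1$ and $j=3$, and the word $2$ meets it for $j=2$.
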